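# Exact Horizon Conditions for Sample-based Moving Horizon Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the worst-case horizon condition for the sample-based moving horizon estimator (MHE) of Krauss, Lopez and Müller. They proved robust global exponential stability (RGES) if $4\lambda^2\eta^M<1$, where $M$ is the horizon and $\lambda,\eta$ are the overshoot and decay constants of a sample-based detectability bound. We weaken this condition to $\lambda(1+\sqrt\lambda)^2\eta^N<1$, where $N$ is $M$ rounded up to a multiple of the greatest common divisor of the sampling gaps. We then consider rich schedules, in which every finite sequence of the gaps occurs, and horizons above an explicit bound that depends only on the gaps. Here an arithmetic test decides whether the constant can be lowered to $4\lambda$, and the resulting condition is exact. Whenever it fails, we construct a system for which no positive definite weights make the scheme RGES. In the same setting, and with weights taken from the detectability bound, the sharp constants for linear systems with convex constraints are one quarter of the nonlinear ones. For $\lambda\ge4$, no estimator with the same information pattern has a constant below $4\lambda$ on nonlinear systems.

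## I. INTRODUCTION

Moving horizon estimation reconstructs the state of a system by fitting a model trajectory to a window of recent data and to an earlier estimate [2]. It is robustly stable under exponential incremental input/output-to-state stability (i-IOSS), provided that the window is long enough; see, e.g., [3]–[5]. Since the window length determines the size of the optimization problem, it is important to know how long is long enough.

For regularly sampled outputs, Schiller et al. [4] obtained the sufficient condition $4\lambda\eta^M<1$. Krauss, Lopez and Müller [1] treated irregular and infrequent measurements, using the sample-based i-IOSS property of [6] and open-loop prediction between samples as in [7]. Their condition is $4\lambda^2\eta^M<1$, with $M$ at least the largest sampling gap. The square appears because the detectability bound starts at a sample, whereas the window may start between two samples. For large $\lambda$, it nearly doubles the horizon. To our knowledge, it has not been determined whether the square or the factor 4 is needed.

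This paper answers both questions. We prove the sufficient condition $\kappa\eta^N<1$ with an explicit $\kappa\le\lambda(1+\sqrt\lambda)^2$ (Section III). For rich schedules and horizons $M\ge M_0$, where $M_0$ depends only on the gaps, we show that it is also necessary in the worst case (Section IV). For example:

- For the gap set $\{1,\dots,d\}$, we have $\kappa=4\lambda$.
- For every other gap set with greatest common divisor one, we have $\kappa=\lambda(1+\sqrt\lambda)^2$, so the quadratic growth in $\lambda$ cannot be removed.
- For a constant gap $d$, the smaller value applies exactly when $M\equiv1 \pmod d$. Hence, lengthening the horizon can destroy the guarantee.

Under the same restrictions and for $\lambda\ge4$, Section IV also shows that $4\lambda$ is optimal among all estimators with the information pattern of MHE. Section V shows that $\kappa/4$ is the sharp constant for linear systems when the weights are those of the detectability bound. Section VI evaluates the conditions numerically.

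## II. PRELIMINARIES AND SETUP

Intervals of time consist of integers. We write $\|x\|_P^2=x^\top Px$ and $v_+=\max\{v,0\}$. Consider

$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),\tag{1}$$

with state $x\in\mathbb X\subseteq\mathbb R^n$, known input $u\in\mathbb U$ and disturbance $w\in\mathbb W$, where $0\in\mathbb W$. The maps $f$ and $h$ are continuous, and $f$ takes values in $\mathbb X$. We call (1) *linear* if $f$ and $h$ are affine in $(x,w)$ and $\mathbb X,\mathbb W$ are convex. The symbol $\Delta$ denotes the difference of two trajectories with the same input.

**Definition 1 (Schedule).** A schedule is a set $K=\{t_1<t_2<\cdots\}$ of positive integers, called samples, whose gaps $t_i-t_{i-1}$ are bounded, where $t_0=0$. Let $D$ be the set of gaps that occur, and put $d=\max D$, $d_{\min}=\min D$ and $g=\gcd D$. We write $K_0=K\cup\{0\}$ and denote the successor of $\tau\in K_0$ by $\tau^+$. The schedule is *rich* if every finite sequence of elements of $D$ occurs as a block of consecutive gaps.

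A schedule with a constant gap is rich. A schedule with bounded, independent and identically distributed gaps is almost surely rich. The following is [1, Assumption 1], written in absolute time.

**Assumption 1 (Sample-based exponential i-IOSS).** There exist $P_1,P_2\succ0$, $Q,R\succeq0$ and $\eta\in(0,1)$ such that, for all $\sigma\in K_0$, all $t\ge\sigma$ and any two trajectories started at time $\sigma$,

$$\|\Delta x_t\|_{P_1}^2\le\eta^{t-\sigma}\|\Delta x_\sigma\|_{P_2}^2+\sum_{j=\sigma}^{t-1}\eta^{t-j-1}\|\Delta w_j\|_Q^2+\sum_{j\in K,\ \sigma<j<t}\eta^{t-j-1}\|\Delta y_j\|_R^2.\tag{2}$$

Let $\lambda$ be the smallest number with $P_2\preceq\lambda P_1$. We exclude the case that $\mathbb X$ is a single point, so $t=\sigma$ in (2) gives $\lambda\ge1$.

**Lemma 1.** Let Assumption 1 hold and let $\sigma\ge0$ be arbitrary.

(i) If $t-\sigma\le d$, then (2) holds without the output sum.

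(ii) If $K$ is rich and the distance from $\sigma$ to the next sample belongs to $D$, then (2) holds.

*Proof.* The system is time-invariant. For (i), shift $\sigma$ to the beginning of a gap of length $d$. For (ii), the gaps from $\sigma$ up to the first sample after $t$ form a finite sequence in $D$. Shift $\sigma$ to an occurrence of this sequence in $K$. ∎

**Definition 2 (Rate and RGES).** An estimator with error $e_t=x_t-\hat x_t$ *has rate* $\rho>0$ if there is a constant $C$ such that

$$\|e_t\|\le C\Big(\rho^{t/2}\|e_0\|+\sum_{j=0}^{t-1}\rho^{(t-j)/2}\|w_j\|\Big)$$

for all $t$, initial conditions, inputs and disturbances. It is RGES if it has some rate $\rho<1$.

## III. SAMPLE-BASED MHE

We recall the scheme of [1]. For $\tau\in K$, put $s=\max\{0,\tau+1-M\}$. The estimator minimizes

$$J=2\eta^{\tau+1-s}\|\tilde x_s-\hat x_s\|_{P_2}^2+2\sum_{j=s}^{\tau}\eta^{\tau-j}\|\tilde w_j\|_Q^2+\sum_{j\in K\cap[s,\tau]}\eta^{\tau-j}\|\tilde y_j-y_j\|_R^2\tag{3}$$

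over all trajectories $(\tilde x,\tilde w,\tilde y)$ of (1) with the applied input. The final state of a minimizer, which we assume to exist, is $\hat x_{\tau+1}$. For $t\notin K$, the estimator predicts

$$\hat x_{t+1}=f(\hat x_t,u_t,0).\tag{4}$$

A window that starts outside $K_0$ meets its first sample after $\zeta\in[1,d-1]$ steps, where $\zeta\equiv M-1\pmod g$. This motivates the following definition.

**Definition 3 (Aligned horizon).** The horizon $M$ is *aligned* if the set

$$Z=\{\zeta\in[1,d-1]\setminus D:\ \zeta\equiv M-1 \pmod g\}$$

is empty. Put $\mu=1$ if $K$ is rich and $M$ is aligned, and $\mu=\sqrt\lambda$ otherwise. Finally, put

$$N=g\lceil M/g\rceil,\qquad \kappa=\lambda(1+\mu)^2 .$$

### A. STABILITY ANALYSIS

As in [1], [4], we compare the optimal trajectory with the true one. The improvement comes from the fact that the bound for one window controls the prediction error up to the first sample of the next window. Only the correction to this prediction suffers a second overshoot. For linear systems, we also use the standard variational inequality for convex minimization, as in proximity MHE [8].

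**Theorem 1 (Sufficient condition).** Let Assumption 1 hold and let $M\ge1$. Then the scheme (3)–(4) has rate $\kappa^{1/N}\eta$. In particular, it is RGES if $\kappa\eta^N<1$. If the system is linear, the same holds with $\kappa/4$ in place of $\kappa$.

*Proof.* Put $\vartheta=1/2$ for the linear statement and $\vartheta=1$ otherwise. In this proof, $|\cdot|_P$ denotes $\|\cdot\|_P$ multiplied by $\eta^{-j/2}$ for a state at time $j$, and by $\eta^{-(j+1)/2}$ for a disturbance or output at time $j$. Up to overall factors, this removes $\eta$ from (2) and (3).

Fix $\tau\in K$ and mark the optimal trajectory by a star. Extend it to time $\tau^+$ with zero disturbances, so that $x_j^*=\hat x_j$ for $\tau<j\le\tau^+$.

If $K$ is rich and $M$ is aligned, put $\sigma=s$. Otherwise, let $\sigma$ be the first element of $K_0$ with $\sigma\ge s$. In both cases, (2) applies from time $\sigma$, by Assumption 1 or Lemma 1(ii). Define

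$$Y=\sum_{j\in K\cap[s,\tau]}|y_j^*-y_j|_R^2,\qquad \omega_\tau^2=\sum_{j=s}^{\tau^+-1}|w_j|_Q^2,$$

$$V_\tau^2=|x_\sigma^*-x_\sigma|_{P_2}^2+\sum_{j=\sigma}^{\tau^+-1}|w_j^*-w_j|_Q^2+Y,$$

and $V_0^2=|e_0|_{P_2}^2+\sum_{j<t_1}|w_j|_Q^2$. By (2), we have $|e_0|_{P_1}\le V_0$ and

$$|e_j|_{P_1}\le V_\tau\qquad\text{for }\tau\in K_0,\ \tau<j\le\tau^+.\tag{5}$$

Let $\tau'$ be the last element of $K_0$ before $s$, with $\tau'=0$ if $s=0$. Since $s\le\sigma\le(\tau')^+$, both $|e_s|_{P_1}$ and $|e_\sigma|_{P_1}$ are at most $V_{\tau'}$.

Collect the decision variables in $z=(x_s,w_s,\dots,w_\tau)$, with seminorm $|z|^2=|x_s|_{P_2}^2+\sum_j|w_j|_Q^2$. Let $z$ be their true value and $z^*$ their optimal value. Put $p=(\hat x_s,0,\dots,0)$ and $m=z+\vartheta(p-z)$. We claim that

$$2|z^*-m|^2+Y\le2\vartheta^2|p-z|^2\le2B^2,\qquad B:=\vartheta\sqrt\lambda\,(V_{\tau'}+\omega_\tau).\tag{6}$$

The second inequality follows from $|e_s|_{P_1}\le V_{\tau'}$. For $\vartheta=1$, the first is $J(z^*)\le J(z)$. In the linear case, the derivative of $J$ at $z^*$ in the feasible direction $z-z^*$ is nonnegative. This gives

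$$Y\le2\langle z^*-p,\,z-z^*\rangle=\tfrac12|p-z|^2-2|z^*-m|^2,$$

which proves (6).

Split $|z^*-m|^2=b^2+W$, where $W$ contains the disturbance terms with $j\ge\sigma$. By (6), $0\le b\le B$ and $W+Y\le2(B^2-b^2)$.

Let $x^m$ be the state trajectory generated by $m$. There is no sample in $[s,\sigma-1]$, so $p$ generates the state $\hat x_\sigma$ at time $\sigma$. Hence $x_\sigma-x_\sigma^m=\vartheta e_\sigma$ and $|x_\sigma^m-x_\sigma|_{P_2}\le B$. Moreover, $|x_\sigma^*-x_\sigma^m|_{P_2}\le\mu b$. This is immediate if $\sigma=s$. Otherwise $\mu=\sqrt\lambda$, and it follows from Lemma 1(i). The triangle inequality now yields

$$V_\tau\le\big[(B+\mu b)^2+2(B^2-b^2)\big]^{1/2}+\omega_\tau .$$

The bracket has derivative $2\mu(B+\mu b)-4b\ge0$ with respect to $b\in[0,B]$, so it is at most $(1+\mu)^2B^2$. With $\kappa_*=\vartheta^2\kappa\ge1$, we obtain

$$V_\tau\le\sqrt{\kappa_*}\,(V_{\tau'}+2\omega_\tau).\tag{7}$$

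For $t\le t_1$, the required bound follows from $|e_t|_{P_1}\le V_0$. Fix $t>t_1$. By causality, we may assume $w_j=0$ for $j\ge t$. Let $\tau_0$ be the last sample before $t$, and put $\tau_{i+1}=\tau_i'$ until $\tau_{L+1}=0$. By (5) and (7),

$$|e_t|_{P_1}\le\kappa_*^{(L+1)/2}V_0+2\sum_{i=0}^{L}\kappa_*^{(i+1)/2}\omega_{\tau_i}.$$

For $i<L$, the difference $\tau_i-\tau_{i+1}$ is a multiple of $g$ and at least $M$, hence at least $N$. Thus $L\le t/N$. A disturbance $w_j$ occurs in at most two of the $\omega_{\tau_i}$, and only for $i\le(t-j+d)/N$. It occurs in $V_0$ only if $j<d$. Consequently,

$$|e_t|_{P_1}\le C\Big(\kappa_*^{t/(2N)}|e_0|_{P_2}+\sum_{j<t}\kappa_*^{(t-j)/(2N)}|w_j|_Q\Big)$$

with $C$ depending only on $\kappa_*$, $d$ and $N$. Multiplication by $\eta^{t/2}$ completes the proof. ∎

The *anchored* scheme is obtained by replacing $s$ in (3) by the first element of $K_0$ that is at least $s$. Windows that begin at update times are also considered in [9], for computational reasons.

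**Corollary 1.** Under Assumption 1, the anchored scheme has rate $(4\lambda)^{1/N}\eta$ for every schedule and every $M\ge1$.

*Proof.* Every window now starts in $K_0$, and $\tau'$ is unchanged. Hence the preceding proof applies with $\sigma=s$ and $\mu=1$. ∎

## IV. NONLINEAR SYSTEMS AND LOWER BOUNDS

In this section and the next, $K$ is rich and

$$M\ge M_0:=2d+2+(d_{\min}-g)(d-g)/g .$$

We first identify a sampling pattern along which the worst case can be repeated.

**Lemma 2.** There is a set $\Pi\subseteq[0,M-1]$ with the following properties.

(i) It contains $M-1$ and exactly one element of $[1,d]$. If $M$ is not aligned, this element does not belong to $D$.

(ii) For every $L$, there is an $s_0\ge1$ such that, with $s_k=s_0+kN$, we have $K\cap[s_k,s_{k+1}-1]=s_k+\Pi$ for $0\le k<L$.

*Proof.* Put $r=N-M+1\in[1,g]$. Let $\zeta=d-r$ if $M$ is aligned, and $\zeta=\max Z$ otherwise. Then $0\le\zeta<d$ and $\zeta\equiv M-1\pmod g$.

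We claim that $\zeta+r\in D$. This is clear in the aligned case. In the other case, if $r<g$, then $d-r\in Z$ and $\zeta=d-r$. If $r=g$, then $\zeta+g\le d$, and maximality of $\zeta$ gives $\zeta+g\in D$.

Schur's bound [10] states that, if $a_1<\dots<a_l$ are positive integers with greatest common divisor one, then every integer that is at least $(a_1-1)(a_l-1)$ is a nonnegative integer combination of them. Applied to $D/g$, it shows that $M-1-\zeta-d$ is a sum of elements of $D$. We can therefore take $\Pi=\{\zeta,\zeta+d,\dots,M-1\}$ with all consecutive differences in $D$, which gives (i).

When $\Pi$ is repeated with period $N$, the gap between two copies is $\zeta+r\in D$. Richness then gives (ii). ∎

Along this pattern, the window of the sample $s_k+M-1$ starts at $s_k$. Its solution, followed by prediction, produces $\hat x_{s_{k+1}}$. The other optimization problems therefore play no role in the passage from $\hat x_{s_k}$ to $\hat x_{s_{k+1}}$.

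### A. NECESSITY OF THE HORIZON CONDITION

**Theorem 2 (Exactness).** Let $K$ be rich, $M\ge M_0$, $\lambda\ge1$ and $\eta\in(0,1)$. There is a system with $\mathbb X=\mathbb R^{d+2}$, $\mathbb W=\mathbb R$ and a scalar output such that:

(i) Assumption 1 holds with $P_1=I$, $P_2=\lambda I$, $Q=1$, $R=\lambda$ and $\eta$.

(ii) The scheme (3)–(4) has no rate smaller than $\kappa^{1/N}\eta$. This remains true for arbitrary positive definite weights and an arbitrary positive discount factor in (3).

Consequently, the scheme is RGES for all systems that satisfy Assumption 1 with constants $\lambda,\eta$ if and only if $\kappa\eta^N<1$.

*Proof.* Let $x^0,\dots,x^{d+1}$ be the coordinates and $\mathbf b_0,\dots,\mathbf b_{d+1}$ the unit vectors. The input consists of a mode, coded as an integer, and two numbers $\gamma\ge1$ and $q\in\mathbb R$. Each mode reads one scalar $v$ and acts as follows.

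| Mode | $v$ | $f/\sqrt\eta$ | $h$ |
|---|---|---|---|
| $0$ | $x^0$ | $\min\{v,\mu v\}\,\mathbf b_1$ | $0$ |
| $i\in[1,d-1]$ | $x^i$ | $v\,\mathbf b_{i+1}$ | $\psi_i(v)$ |
| $d$ | $x^d$ | $\sqrt\lambda\,v\,\mathbf b_{d+1}$ | $\psi_d(v)$ |
| hold | $x^{d+1}$ | $v\,\mathbf b_{d+1}$ | $0$ |
| fold | $x^{d+1}$ | $(v-q)_+\,\mathbf b_0$ | $0$ |
| reset | $w$ | $\lvert v\rvert\,\mathbf b_0$ | $0$ |

Here $\psi_i(v)=\gamma v$ if $M$ is not aligned and $i\in D$. In all other cases,

$$\psi_i(v)=\gamma\max\{v,-\alpha v/\mu\},\qquad\alpha=1+1/\gamma .$$

Using coordinates to enforce an order of the modes is a known device for switched systems [11]. The essential feature here is that mode 0 amplifies only negative values. These never arise from a fold or a reset, but the optimizer will select one.

*Proof of (i).* Shift $\sigma$ to zero and let $t\ge1$. The first sample then belongs to $D$, and any $d$ consecutive positive times contain a sample. Let $l$ be the last reset time in $[0,t-1]$, or $l=0$ if there is none. Put

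$$\delta_j=\eta^{-j/2}|\Delta v_j|\quad(l\le j<t),\qquad\delta_t=\eta^{-t/2}\|\Delta x_t\| .$$

If a mode at a time in $[l+1,t-1]$ reads a coordinate other than the one just written, then $\Delta x_t=0$. We may therefore assume that each such mode reads the coordinate just written.

Then $\delta_{j+1}\le\delta_j$, except for a factor $\sqrt\lambda$ in mode $d$ and a factor $\mu$ if mode 0 is used at time 0. Indeed, any later mode 0 follows a fold or a reset, and so acts on two nonnegative values.

If mode $d$ does not occur in $[l,t-1]$, then $\delta_t\le\mu\delta_0$ when there is no reset, and $\delta_t\le\delta_l$ when there is one. Both imply (2). Otherwise, let $j$ be its last occurrence and distinguish three cases.

1. Suppose $j-d>l$. Both trajectories read nonnegative values on $[j-d+1,j]$. This interval contains a sample $j'$, and $|\Delta y_{j'}|=\gamma|\Delta v_{j'}|$. Since $\delta_t\le\sqrt\lambda\,\delta_{j'}$, we get $\|\Delta x_t\|^2\le\lambda\eta^{t-j'}|\Delta y_{j'}|^2$.
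2. Suppose $j=d$ and $M$ is not aligned. The first sample $j'\in D$ is taken in mode $j'$, whose output is $\gamma v$. The bound of case 1 follows again.
3. In all remaining cases, there is no reset and mode $d$ occurs once. Either $j<d$, so that the initial mode is not 0, or $j=d$ and $\mu=1$. Hence $\delta_t\le\sqrt\lambda\,\delta_0$.

In each case, (2) holds.

*Proof of (ii).* Fix $L$ and take $s_k$ from Lemma 2. Let $x_0=\hat x_0=0$. Apply a reset at time $s_0-1$ with $w_{s_0-1}=1$, and let all other disturbances vanish. This disturbance affects no output before $s_0$, so $\hat x_{s_0}=0$, while $x_{s_0}=\sqrt\eta\,\mathbf b_0$.

Suppose that $\hat x_{s_k}=0$ and $x_{s_k}=a_k\mathbf b_0$ with $a_k>0$. Apply the modes $0,1,\dots,d$, then hold $N-d-2$ times, and then fold, all with the same $\gamma$.

In the window starting at $s_k$, the disturbance estimates have no effect on the trajectory. The outputs and the final state depend only on $v=\tilde x^0_{s_k}$. By Lemma 2(i), exactly one sample has a nontrivial output, and it uses the nonlinear $\psi_i$. After minimizing over all other variables, the cost is

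$$c_1v^2+c_2\gamma^2\big(\max\{v,-\alpha v\}-a_k\big)^2,$$

where $c_1,c_2>0$ do not depend on $\gamma$ or $k$. Its minima over $v\ge0$ and over $v\le0$ are, respectively,

$$\frac{c_1c_2\gamma^2a_k^2}{c_1+c_2\gamma^2}\qquad\text{and}\qquad\frac{c_1c_2\gamma^2a_k^2}{c_1+c_2\alpha^2\gamma^2}.$$

The second is smaller. Thus the unique minimizer is

$$v=-\theta_ka_k,\qquad\theta_k=\frac{c_2\alpha\gamma^2}{c_1+c_2\alpha^2\gamma^2}\in(0,1).$$

Just before the fold, the true value of $x^{d+1}$ is $\sqrt\lambda\,\eta^{(N-1)/2}a_k$. Its value on the optimal trajectory, extended by prediction, is $-\mu\theta_k$ times this number. Choose $q$ equal to the latter value, which does not affect the cost. Then $\hat x_{s_{k+1}}=0$ and $x_{s_{k+1}}=a_{k+1}\mathbf b_0$, where

$$a_{k+1}=\sqrt{\lambda\eta^N}\,(1+\mu\theta_k)\,a_k\ge\theta_k\sqrt{\kappa\eta^N}\,a_k .\tag{8}$$

Since $\theta_k\to1$ as $\gamma\to\infty$, we can choose $\gamma$ in each period so that $\prod_k\theta_k\ge1/2$. Therefore

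$$\|e_{s_L}\|\ge\tfrac12\sqrt\eta\,(\kappa\eta^N)^{L/2}.$$

A rate $\rho$ requires $\|e_{s_L}\|\le C\rho^{(LN+1)/2}$ for all $L$, and hence $\rho^N\ge\kappa\eta^N$. The final assertion follows by combining this with Theorem 1. ∎

**Remark 1.** The proof of (i) applies to every schedule with gaps in $D$, including the one that repeats $\Pi$ forever. If $\kappa\eta^N>1$, then (8) shows that, on this schedule, a single disturbance makes the error diverge. A sufficiently large constant $\gamma$ is enough for this.

**Remark 2.** For $D=\{1\}$ and $M\ge4$, the example also shows that the condition $4\lambda\eta^M<1$ of [4] is exact. The Lyapunov function assumed there is the supremum of

$$\eta^{-t}\Big(\|\Delta x_t\|^2-\sum_{j<t}\eta^{t-j-1}\big(\|\Delta w_j\|_Q^2+\|\Delta y_j\|_R^2\big)\Big)$$

over $t\ge0$, inputs and disturbances. It lies between $\|\Delta x_0\|^2$ and $\lambda\|\Delta x_0\|^2$, and fixing the first step gives the dissipation inequality.

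### B. ARBITRARY COST FUNCTIONS

Theorem 2 concerns quadratic costs. We now allow any rule that uses the same information.

**Definition 4 (Window estimator).** A window estimator with horizon $M$ uses (4) for $t\notin K$. For $\tau\in K$, it sets $\hat x_{\tau+1}=f(\check x,u_\tau,\check w)$. The pair $(\check x,\check w)\in\mathbb X\times\mathbb W$ is an arbitrary function of $\tau$, the prior $\hat x_s$, the inputs $u_s,\dots,u_{\tau-1}$, the sampled outputs in $[s,\tau]$ and the map $h(\cdot,u_\tau,\cdot)$. This function may be designed with full knowledge of the system and of $K$.

The input $u_\tau$ enters (3) only through $h(\cdot,u_\tau,\cdot)$. Hence the class contains the scheme of [1], and MHE with any other cost built from these data, provided that ties are broken using the same data. It also contains the anchored scheme, whose prior is a prediction from $\hat x_s$.

**Theorem 3 (Optimality of $4\lambda$).** Let $K$ be rich, $M\ge M_0$, $\lambda\ge4$, $\eta\in(0,1)$ and $0<\rho<(4\lambda)^{1/N}\eta$. There is a system with $\mathbb X=\mathbb R^{2d+2}$ and a finite input set that satisfies Assumption 1 with $P_1=I$, $P_2=\lambda I$ and $\eta$, and for which no window estimator with horizon $M$ has rate $\rho$. In particular, if $4\lambda\eta^N>1$, there is such a system for which none of these estimators is RGES.

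*Proof.* Choose $\beta\in(1,2)$ with $\beta^2\lambda\eta^N>\rho^N$. The input now consists of a mode and two signs $\epsilon_1,\epsilon_2\in\{-1,1\}$.

| Mode | $v$ | $f/\sqrt\eta$ | $h$ |
|---|---|---|---|
| $i\in[0,2d]\setminus\{d\}$ | $x^i$ | $v\,\mathbf b_{i+1}$ | $\lvert v\rvert$ |
| $d$ | $x^d$ | $\sqrt\lambda\,v\,\mathbf b_{d+1}$ | $\lvert v\rvert$ |
| hold | $x^{2d+1}$ | $v\,\mathbf b_{2d+1}$ | $0$ |
| fold | $x^{2d+1}$ | $\epsilon_1\beta(\epsilon_2v)_+\,\mathbf b_0$ | $0$ |
| reset | $w$ | $\epsilon_1\lvert v\rvert\,\mathbf b_0$ | $0$ |

We verify (2) with $Q=1$ and $R=4\lambda+\beta^2/(4-\beta^2)$, using the notation and the reduction from the preceding proof. The only expanding steps are mode $d$, with factor $\sqrt\lambda$, and the fold, with factor $\beta\le\sqrt\lambda$.

If mode $d$ does not occur in $[l,t-1]$, there is at most one fold in this interval, and none after a reset. Hence (2) holds. Otherwise, let $j$ be its last occurrence.

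If $j-d>l$, the two values read at each time in $[j-d+1,j]$ have a common sign. At a sample $j'$ in this interval, $|\Delta y_{j'}|=|\Delta v_{j'}|$. Since $\delta_t\le\beta\sqrt\lambda\,\delta_{j'}$, (2) holds.

If $j-d\le l$, there is no reset, and the step at time $j$ is the first expanding step. If no fold follows, then $\delta_t\le\sqrt\lambda\,\delta_0$. If one follows, it is preceded by a sample $j'\in[j+1,j+d]$. From $2v_+=v+|v|$, we obtain

$$\delta_t\le\tfrac\beta2\big(\sqrt\lambda\,\delta_0+\eta^{-j'/2}|\Delta y_{j'}|\big).$$

The Cauchy–Schwarz inequality gives

$$\delta_t^2\le\lambda\delta_0^2+\frac{\beta^2}{4-\beta^2}\,\eta^{-j'}|\Delta y_{j'}|^2,$$

which completes the verification.

Suppose that a window estimator has rate $\rho$. Start from $x_0=\hat x_0=0$, and apply a reset with a unit disturbance at time $s_0-1$. The data before $s_0$ agree with those of the undisturbed zero trajectory, so Definition 2 forces $\hat x_{s_0}=0$.

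We show inductively that the inputs can be chosen so that $\hat x_{s_k}=0$ and $x_{s_k}=\epsilon a_k\mathbf b_0$. Here $\epsilon$ is the sign $\epsilon_1$ applied at time $s_k-1$, and the claim is made for both values of $\epsilon$. It holds for $k=0$ with $a_0=\sqrt\eta$.

From time $s_k$, apply the modes $0,\dots,2d$, hold $N-2d-2$ times, and fold. The data available for the window starting at $s_k$ depend neither on $\epsilon$ nor on the signs of this fold. The same is then true of the estimated value $\hat v$ to which the fold is applied. Choose the fold's sign $\epsilon_2$ so that $\epsilon_2\hat v\le0$, and fix $\epsilon=\epsilon_2$. For either value of the fold's sign $\epsilon_1$, we get $\hat x_{s_{k+1}}=0$ and

$$x_{s_{k+1}}=\epsilon_1a_{k+1}\mathbf b_0,\qquad a_{k+1}=\beta\sqrt{\lambda\eta^N}\,a_k .$$

Thus $\|e_{s_L}\|=\sqrt\eta\,(\beta^2\lambda\eta^N)^{L/2}$, which contradicts the rate $\rho$ for large $L$. The last assertion follows by taking $\rho=1$. ∎

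Under the hypotheses of Theorem 3, the anchored scheme therefore has the best worst-case rate among window estimators. The scheme of [1] has this rate exactly when its horizon is aligned.

## V. LINEAR SYSTEMS AND LOWER BOUNDS

We now show that the constant $\kappa/4$ in Theorem 1 is sharp. In particular, the quadratic growth in $\lambda$ requires neither nonlinearity nor inputs nor constraints.

**Theorem 4 (Linear systems).** Let $K$ be rich, $M\ge M_0$, $\lambda\ge1$, $\eta\in(0,1)$ and $0<\rho<(\kappa/4)^{1/N}\eta$. There is an unconstrained system

$$x_{t+1}=Ax_t+w_t,\qquad y_t=Hx_t$$

of dimension $2N$ that satisfies Assumption 1 with $P_1=I$, $P_2=\lambda I$, $\eta$ and some $Q,R\succ0$, and for which the scheme (3)–(4) with these weights does not have rate $\rho$. In particular, if $\kappa\eta^N>4$, there is such a system for which the scheme is not RGES.

*Proof.* Let $\varepsilon\in(0,1)$ and $c=(1-\varepsilon)\sqrt\eta$. Define $\phi\in(0,\pi/4)$ by $\cos2\phi=(1-\varepsilon)/\mu$, and put $a=(\cos\phi,\sin\phi)^\top$.

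The state consists of $N$ blocks in $\mathbb R^2$, indexed modulo $N$. The matrix $A$ moves block $i$ to block $i+1$ and multiplies it by $cA_i$, where

$$A_0=\begin{pmatrix}\mu\cos\phi&-\mu\sin\phi\\0&\varepsilon\end{pmatrix},\qquad A_d=\begin{pmatrix}\sqrt\lambda&0\\0&0\end{pmatrix},\qquad A_{N-1}=a\begin{pmatrix}1&0\end{pmatrix},$$

and all other $A_i$ are identities. The output lists the second coordinates of blocks $1,\dots,d$. If $M$ is not aligned, it also lists the first coordinates of the blocks $i\in D$. Note that

$$\|A_0\|\le(1+\varepsilon)\mu,\qquad A_0a=(1-\varepsilon,\ \varepsilon\sin\phi)^\top,\qquad\|A_0a\|\le1 .$$

*Detectability.* Consider a trajectory from $\sigma\in K_0$ with zero disturbances and with zero outputs at all samples strictly between $\sigma$ and $t$. We claim that

$$\|x_t\|\le(1+\varepsilon)\sqrt\lambda\,c^{t-\sigma}\|x_\sigma\|,\qquad\text{and}\qquad x_t=0\ \text{ if }\ t-\sigma>N+d .\tag{9}$$

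The initial blocks travel separately and are measured separately, so it suffices to follow one of them.

After passing $A_{N-1}$, it is a multiple of $a$ and is not enlarged by $A_0$. Unless it is zero, its second coordinate is then nonzero in blocks $1,\dots,d$. One of these $d$ times is a sample, so it cannot pass $A_d$ by time $t$. This proves the second claim.

It also shows that the only possible expansions are $A_0$ in the first step and one passage through $A_d$. Both can occur only if the initial block is block 0. If $M$ is not aligned, that block is measured completely at the first sample, before it passes $A_d$. If $M$ is aligned, then $\mu=1$. This proves (9).

Finsler's lemma states that if a quadratic form $S$ is positive definite on the kernel of a positive semidefinite form $T$, then $S+\nu T$ is positive definite for all large $\nu$. Since $(1+\varepsilon)(1-\varepsilon)<1$, it follows from (9) that (2) holds for $1\le t-\sigma\le N+2d$ with $Q=\nu I$, $R=\nu I$ and all large $\nu$. Only finitely many sampling patterns are involved.

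For $t-\sigma>N+2d$, choose a sample $\sigma'$ with $N+d<t-\sigma'\le N+2d$. By the second claim in (9), $x_t$ is a linear function of the disturbances and sampled outputs in $[\sigma',t-1]$. There are again finitely many patterns. Hence Assumption 1 holds for all large $\nu$.

*Error growth.* Along the pattern of Lemma 2 and without disturbances, $e_{s_{k+1}}=E_\nu e_{s_k}$ for a fixed matrix $E_\nu$. As $\nu\to\infty$, the disturbance and output penalties in (3) become equality constraints. Thus $E_\nu\to A^N\Gamma$, where $\Gamma$ is the orthogonal projection onto $\bigcap_{j\in\Pi}\ker HA^j$.

This subspace splits over the blocks. By Lemma 2(i), its part in block 0 is spanned by $(1,0)^\top$. Therefore $a$, placed in block 0, is an eigenvector of $A^N\Gamma$ with eigenvalue

$$c^N\sqrt\lambda\,\mu\cos^2\phi=\tfrac12(1-\varepsilon)^N\sqrt{\lambda\eta^N}\,(1+\mu-\varepsilon).$$

For small $\varepsilon$, this exceeds $\rho^{N/2}$. Fix such an $\varepsilon$, and then fix $\nu$ so large that Assumption 1 holds and the spectral radius of $E_\nu$ exceeds $\rho^{N/2}$.

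If $x_0=\hat x_0=0$ and the only disturbance is $w_{s_0-1}$, then $e_{s_L}=E_\nu^Lw_{s_0-1}$. A rate $\rho$ would imply $\|E_\nu^L\|\le C\rho^{(LN+1)/2}$ for all $L$, which is a contradiction. The last assertion follows by taking $\rho=1$. ∎

## VI. NUMERICAL EXAMPLE

We take $\eta=0.91$, as in the example of [1], and the illustrative value $\lambda=100$. The table lists the smallest horizon that satisfies each condition for two rich schedules. By Theorems 2 and 4, the entries in the last two rows cannot be lowered.

| Condition | $D=\{2,3\}$ | $D=\{1,2,3\}$ |
|---|---|---|
| Condition of [1] | 113 | 113 |
| Theorem 1, nonlinear systems | 100 | 64 |
| Theorem 1, linear systems | 85 | 49 |

Now suppose that every twelfth output is measured, so that $M_0=26$. Among the horizons $M\ge26$, those that guarantee RGES for all nonlinear systems with these constants are exactly

$$M\in\{61,73,85\}\qquad\text{and}\qquad M\ge97 .$$

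Thus $M=61$ always suffices, while for $M=96$ there is a system for which every choice of positive definite weights fails.

## VII. CONCLUSION

For rich schedules and $M\ge M_0$, we have shown that $\kappa\eta^N<1$ is the exact worst-case condition for RGES of the sample-based MHE of [1]. The constant $\kappa$ equals $4\lambda$ for aligned horizons and $\lambda(1+\sqrt\lambda)^2$ otherwise. For linear systems with the weights of the detectability bound, the sharp constant is $\kappa/4$. For $\lambda\ge4$, no window estimator improves on $4\lambda$ for nonlinear systems, and anchoring the window at a sample attains this value.

These are worst-case statements, and a particular system may admit a much shorter horizon. The lower bounds do not address schedules that are not rich, horizons below $M_0$, estimators with additional memory, or the cases of equality in Theorems 3 and 4.

## REFERENCES

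[1] I. Krauss, V. G. Lopez, and M. A. Müller, "Sample-based moving horizon estimation," arXiv preprint, Oct. 2025.

[2] J. B. Rawlings, D. Q. Mayne, and M. M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill Publishing, 2017.

[3] S. Knüfer and M. A. Müller, "Nonlinear full information and moving horizon estimation: Robust global asymptotic stability," *Automatica*, vol. 150, 2023.

[4] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, 2023; arXiv:2202.12744.

[5] A. Alessandri, "Robust moving-horizon estimation for nonlinear systems: From perfect to imperfect optimization," arXiv:2501.03894, 2025.

[6] I. Krauss, V. G. Lopez, and M. A. Müller, "Sample-based nonlinear detectability for discrete-time systems," *IEEE Trans. Autom. Control*, vol. 70, 2025.

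[7] I. Krauss, V. G. Lopez, and M. A. Müller, "Robust stability of event-triggered nonlinear moving horizon estimation," arXiv:2510.04814, 2025.

[8] M. Gharbi, B. Gharesifard, and C. Ebenbauer, "Anytime proximity moving horizon estimation: Stability and regret," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[9] J. D. Schiller and M. A. Müller, "Robust stability of moving horizon estimation for continuous-time systems," arXiv:2305.06614, 2023.

[10] A. Brauer, "On a problem of partitions," *Amer. J. Math.*, vol. 64, pp. 299–312, 1942.

[11] V. Kozyakin, "The Berger–Wang formula for the Markovian joint spectral radius," *Linear Algebra Appl.*, vol. 448, pp. 315–328, 2014.
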